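\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\MLS}{\mathbf{MLS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\sl A criterion for transportation inequalities with a general cost,\\ and the Otto--Villani theorem for Bregman costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, up to universal constants, the transportation--entropy inequality for any non-negative lower semicontinuous cost vanishing on the diagonal of a Polish space. It follows that all these inequalities are stable under a bounded perturbation $U$ of the potential. The constant is multiplied by at most a universal multiple of $(1+\osc U)e^{\osc U}$, and this order is optimal over all costs.

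We then answer a question of Gentil about the Bregman cost $L$ of a $\mathcal C^2$, strictly convex, super-linear potential on $\R^n$. If an absolutely continuous measure satisfies the associated modified logarithmic Sobolev inequality with constant $K\le1$, it satisfies the transportation inequality with cost $L$. For $K>1$ and $0<\gamma\le1$, the implication holds for the cost $\min(L,L^\gamma)$, with a constant depending only on $K$ and $\gamma$, exactly when $\gamma<1/K$. We also obtain a geometric characterization of Talagrand's inequality, and its stability under mixtures of uniformly overlapping measures.

\begin{center}{\bf R\'esum\'e}\end{center}

Nous caract\'erisons, \`a constantes universelles pr\`es, les in\'egalit\'es de transport pour tout co\^ut positif, semi-continu inf\'erieurement et nul sur la diagonale d'un espace polonais. Nous en d\'eduisons leur stabilit\'e par perturbation born\'ee, et nous r\'epondons \`a une question de Gentil sur les co\^uts de Bregman.
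\end{abstract}

\section{Introduction}

A transportation inequality bounds the cost of moving a measure by its entropy. Let $E$ be a Polish space. By a \emph{cost} we mean a lower semicontinuous function $c:E\times E\to[0,\infty]$ with $c(x,x)=0$ for all $x$. For probability measures $\nu,\mu$ on $E$, put
\[
W_c(\nu,\mu)=\inf_\pi\int c(x,y)\,d\pi(x,y),\qquad H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu,
\]
where $\pi$ has first marginal $\nu$ and second marginal $\mu$, and $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$. The measure $\mu$ satisfies $\T_c(C)$ if
\[
W_c(\nu,\mu)\le C\,H(\nu|\mu)\qquad\text{for all }\nu.
\]
When $c$ is a squared distance, this is Talagrand's inequality $\T_2(C)$ \cite{Tal}. Two of the main facts about it are the following.
\begin{itemize}
\item (Otto and Villani \cite{OV}; see also \cite{BGL}.) The logarithmic Sobolev inequality implies $\T_2$. The converse is false \cite{CG}.
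\item (Gozlan, Roberto and Samson \cite{GRS1,GRS2,GRS3}.) The inequality $\T_2$ is equivalent to a restricted logarithmic Sobolev inequality. Hence, by the argument of Holley and Stroock \cite{HS}, it is stable under bounded perturbations. The same holds for costs $\alpha(d(x,y))$, where $d$ is a distance and $\alpha$ a Young function satisfying the doubling condition.
\end{itemize}
These characterizations use the triangle inequality and the approximate homogeneity of the cost. Both are missing for the cost that the Pr\'ekopa--Leindler inequality attaches to a log-concave measure. Let $\phi$ be $\mathcal C^2$, strictly convex and super-linear on $\R^n$, with Legendre transform $\phi^*$, and put
\begin{align*}
L(x,y)&=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y),\\
\mathcal H(x,p)&=x\cdot p-\phi^*(\nabla\phi(x))+\phi^*(\nabla\phi(x)-p).
\end{align*}
Bobkov and Ledoux \cite{BL} showed that the probability measure $\mu_\phi$ proportional to $e^{-\phi}dx$ satisfies $\T_L(1)$; see also \cite{CE}, and \cite{AC} for the use of this Bregman cost in sampling. Say that $\mu$ satisfies $\MLS_\phi(K)$ if, for all smooth compactly supported $g$,
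\begin{equation}\label{mls}
\Ent_\mu(e^g):=\int e^g\log\frac{e^g}{\int e^gd\mu}\,d\mu\le K\int\mathcal H(x,\nabla g)\,e^g\,d\mu .
\end{equation}
Under an integrability assumption on $\phi$, Gentil \cite{Gen} proved $\MLS_\phi(1)$ for $\mu_\phi$, and $\MLS_\phi(e^{2\osc U})$ for $\mu_{\phi+U}$, where $\osc U=\sup U-\inf U$. In Remark~2.8 of \cite{Gen} he asked whether his inequality implies the transportation inequality with cost $L$. Both inequalities hold for $\mu_\phi$, so, as in \cite{OV}, we understand the implication as a statement about a general measure $\mu$.

\medskip

Our main result, Theorem~\ref{main}, is a criterion valid for every cost. Up to universal constants, $\T_c$ is equivalent to the conjunction of three conditions: an exponential tail for the cost of leaving a set, a bound on the mean cost of reaching a point from a set, and a Poincar\'e-type inequality for bounded functions. No symmetry, convexity, finiteness or growth condition is imposed on $c$. The perturbation principle follows in the same generality: if $\mu$ satisfies $\T_c(C)$, then the probability measure proportional to $e^{-U}\mu$ satisfies
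\[
\T_c\big(\kappa\,(1+\osc U)\,e^{\osc U}\,C\big),
\]
where $\kappa$ is universal. The factor $1+\osc U$, which is absent in the quadratic case, cannot be removed in general.

Our first application settles Gentil's question for every value of $K$. Let $\mu$ be absolutely continuous and satisfy $\MLS_\phi(K)$. If $K\le1$, then $\mu$ satisfies $\T_L(1)$. If $K>1$, the constant turns into an exponent:
\[
W_{\min(L,L^\gamma)}(\nu,\mu)\le\frac{\kappa K}{1-\gamma K}\,H(\nu|\mu)\qquad\text{for }0<\gamma<1/K,
\]
and for $1/K\le\gamma\le1$ no constant depending only on $K$ and $\gamma$ exists, even on the line. So $\T_L$ for $\mu_{\phi+U}$, with a constant independent of $\phi$, cannot be deduced from \eqref{mls} alone. It does follow from our perturbation principle.

The second application concerns the quadratic cost. On any complete separable metric space, $\T_2$ is equivalent, up to universal constants, to the Poincar\'e inequality together with
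\begin{equation}\label{depth}
\int_A e^{d(x,A^c)^2/a}\,d\mu(x)\le2\mu(A)\qquad\text{for all Borel $A$ with }\mu(A)\le1/2.
\end{equation}
We deduce that $\T_2$ is stable under mixtures of uniformly overlapping measures, whatever the weights. The logarithmic Sobolev inequality does not have this property.

The closest earlier criteria are the following. For the cost $d$ and the inequality $W_d^2\le CH$, Gaussian integrability is necessary and sufficient \cite{DGW}. Gozlan characterized $\T_2$ by dimension-free concentration \cite{Goz1} and, on the line, by the Poincar\'e inequality together with a condition on the monotone rearrangement \cite{Goz2}. Lata{\l}a and Wojtaszczyk \cite[Section~2]{LW} showed that Maurey's property $(\tau)$ implies an expansion of small sets similar to \eqref{depth}. They proved a converse for symmetric convex costs on $\R^n$ under Cheeger's inequality, which is not a necessary condition.

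\bigskip

Section~\ref{s2} contains the criterion and the perturbation principle. Section~\ref{s3} contains the two applications. Throughout, $\kappa$ denotes a universal constant whose value may vary, and $u\lesssim v$ means $u\le\kappa v$.

\section{Inequality for a general cost}\label{s2}

\subsection{The main theorem}

For a bounded Borel function $f$ and a Borel set $B$, let
\[
Qf(x)=\inf_{y}\{f(y)+c(x,y)\},\qquad c(x,B)=\inf_{y\in B}c(x,y),\qquad c(B,y)=\inf_{x\in B}c(x,y).
\]
These functions are universally measurable, and $\inf f\le Qf\le f$. We use the dual formulation of Bobkov and G\"otze \cite{BG}, which holds for our costs by Kantorovich duality \cite[Theorem~5.10]{Vil}: $\T_c(C)$ is equivalent to
\begin{equation}\label{dual}
\int e^{Qf/C}d\mu\le\exp\Big(\frac1C\int f\,d\mu\Big)\qquad\text{for all bounded Borel }f.
\end{equation}
For bounded functions $u\le v$, put
\[
V_\mu(u,v)=\min_{m\in\R}\int\dist\big(m,[u(x),v(x)]\big)^2d\mu(x).
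\]
This is the smallest variance of a function lying between $u$ and $v$.

\begin{thm}\label{main}
Let $c$ be a cost and $\mu$ a probability measure on $E$. For $a,b>0$, consider the following conditions.
\begin{enumerate}
\item[(i)] For every Borel set $A$ with $\mu(A)\le1/2$ and every $r>0$,
\[
\mu\{x:\ c(x,A^c)\ge r\}\le3e^{-r/a}\mu(A).
\]
\item[(ii)] For every Borel set $B$ with $\mu(B)>0$,
\[
\int c(B,y)\,d\mu(y)\le a\log\frac1{\mu(B)}.
\]
\item[(iii)] For every Borel function $f$ with $0\le f\le a$,
\[
V_\mu(Qf,f)\le b\int(f-Qf)\,d\mu .
\]
\end{enumerate}
Then $\T_c(C)$ implies (i)--(iii) with $a=4C$ and $b=17C$. Conversely, (i)--(iii) imply $\T_c(\kappa(a+b))$.
\end{thm}

Two observations take the place of the triangle inequality. First, if $\theta:\R\to\R$ is non-decreasing and $1$-Lipschitz, then $\theta(Qf(x))\le\theta(f(y))+c(x,y)$ for all $x,y$. Hence
\begin{equation}\label{trunc}
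Q(\theta\circ f)\ge\theta\circ Qf .
\end{equation}
Second, if $B\subset\{Qf\ge t\}$, then $(t-f(y))_+\le c(B,y)$. Taking $B$ Borel with the same measure as $\{Qf\ge t\}$, we see that (ii) implies
\begin{equation}\label{star}
\int(t-f)_+\,d\mu\le a\log\frac1{\mu\{Qf\ge t\}}\qquad\text{for all }t\in\R.
\end{equation}

The first half of the theorem is contained in the next lemma, whose more precise form is needed later. The test function in \eqref{n1} is the one used in \cite{LW}, and the proof of (ii) is Marton's argument \cite{Mar}. For the quadratic cost, inequalities of the type \eqref{n3} are studied in \cite{Liu}.

\begin{lem}\label{nec}
Assume $\T_c(C)$. Then (ii) holds with $a=C$. Moreover, for every Borel set $A$, every $r>0$ and every Borel function $f$ with $0\le f\le h$,
\begin{gather}
\mu\{x:\ c(x,A^c)\ge r\}\le\mu(A)\exp\Big(-\frac{r\mu(A^c)}{2C}\Big),\label{n1}\\
V_\mu(Qf,f)\le C\Big(12+4\log\Big(1+\frac h{2C}\Big)\Big)\int(f-Qf)\,d\mu.\label{n3}
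\end{gather}
\end{lem}

\begin{proof}
Dividing $c$ by $C$, we may take $C=1$. Every coupling of $\nu=\mu(\cdot|B)$ with $\mu$ costs at least $\int c(B,y)\,d\mu(y)$, and $H(\nu|\mu)=-\log\mu(B)$. This proves (ii).

Let $s=\mu(A)$ and $A'=\{c(\cdot,A^c)\ge r\}$. Since $Q(r\one_A)\ge r\one_{A'}$, inequality \eqref{dual} gives
\[
\mu(A')\le\frac{e^{rs}-1}{e^r-1}=e^{-r(1-s)/2}\,\frac{\sinh(rs/2)}{\sinh(r/2)}\le s\,e^{-r(1-s)/2},
\]
which is \eqref{n1}.

For \eqref{n3}, write $\psi=Qf$ and $G=\int(f-\psi)\,d\mu$. By continuity there is $m\in[0,h]$ such that $w=\max(\psi-m,-2)$ has mean zero. The probability measure $\nu=(1+w/2)\mu$ is carried by $\{\psi>m-2\}$. Bounding the entropy by the variance of the density, we get
\[
\frac12\int w^2d\mu-\int(f-m)\,d\mu=\int\psi\,d\nu-\int f\,d\mu\le W_c(\nu,\mu)\le H(\nu|\mu)\le\frac14\int w^2d\mu .
\]
Since $w-(\psi-m)=(m-2-\psi)_+$, it follows that
\begin{equation}\label{gap}
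G=\int(f-m)\,d\mu+\int(m-2-\psi)_+d\mu\ge\frac14\int w^2d\mu+\int(m-2-\psi)_+d\mu .
\end{equation}
The density of $\nu$ is at most $1+h/2$. So for $t\le m-2$, the number $p=\mu\{\psi\ge t\}$ is at least $(1+h/2)^{-1}$. Put $\ell=1+\log(1+h/2)$. The inequality $\log(1/p)\le(1-p)(1+\log(1/p))$ and \eqref{star} give $\int(t-f)_+d\mu\le\ell\,\mu\{\psi<t\}$. Integrating over $t\le m-2$ and using \eqref{gap},
\[
\frac12\int(m-2-f)_+^2\,d\mu\le\ell\int(m-2-\psi)_+\,d\mu\le\ell G.
\]
Finally $\dist(m,[\psi,f])\le|w|+(m-2-f)_+$, whence $V_\mu(\psi,f)\le8G+4\ell G$.
\end{proof}

We turn to the converse. As in \cite{CG}, a truncation lets the Poincar\'e-type inequality handle the bounded part of the problem. The point is to bound the tails by a \emph{multiple} of the mean gap between $f$ and $Qf$, and not merely by a constant. Conditions (i) and (ii) do this for the upper tail of $Qf$ and the lower tail of $f$. The other two tails need no estimate.

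\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{nec} proves the first assertion. Assume (i)--(iii). Replacing $c$ by $c/a$ and $b$ by $b/a$, we may take $a=1$. Let $f$ be bounded and Borel with $\int f\,d\mu=0$, let $\psi=Qf$, and let $0<\alpha\le1/40$. By \eqref{dual}, it is enough to prove
\begin{equation}\label{goal}
\int e^{\alpha\psi}d\mu\le1
\end{equation}
when $\alpha(1+b)$ is smaller than a universal constant.

\emph{Step 1: location of the bulk.} By \eqref{star} and Jensen's inequality, $\mu\{\psi\ge t\}\le e^{-t}$ for $t>0$. Thus $\int(e^{\alpha\psi}-1)_+d\mu\le\alpha/(1-\alpha)\le2\alpha$. If $\mu\{\psi<-8\}\ge1/2$, then
\[
\int(1-e^{\alpha\psi})_+d\mu\ge\frac{1-e^{-8\alpha}}2\ge2\alpha,
\]
and \eqref{goal} holds. Otherwise \eqref{star} with $t=-8$ gives $\int f_+d\mu=\int f_-d\mu\le8+\log2<9$. We may therefore assume
\begin{equation}\label{bulk}
\mu\{\psi<-8\}\le1/2,\qquad\mu\{f>18\}\le1/2.
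\end{equation}

\emph{Step 2: the bounded part.} For $t\in\R$, let $\bar t$ be the nearest point of $[-20,20]$, and let $t_*=\max(t,-20-1/\alpha)$. Put
\[
G=\int(f_*-\psi_*)\,d\mu\ \ge\ \int(\bar f-\bar\psi)\,d\mu .
\]
Apply (iii) to $\theta\circ f$, where $\theta(t)=(\bar t+20)/40$. By \eqref{trunc},
\[
V_\mu(\theta\circ\psi,\theta\circ f)\le V_\mu(Q(\theta\circ f),\theta\circ f)\le b\int(\theta\circ f-\theta\circ\psi)\,d\mu .
\]
Hence $V:=V_\mu(\bar\psi,\bar f)\le40bG$. Let $m_0$ attain the minimum defining $V$, and let $m$ be the point of $[-18,18]$ nearest to $m_0$. By \eqref{bulk}, $\dist(m_0,[\bar\psi,\bar f])\ge|m-m_0|$ on a set of measure at least $1/2$, so $|m-m_0|^2\le2V$. The function $D=\dist(m,[\bar\psi,\bar f])$ therefore satisfies $\int D^2d\mu\le6V$.

We have $D\ge1$ on $\{\psi>19\}\cup\{f<-20\}$, and $\bar f-\bar\psi\ge1$ on $\{\psi\le19,\ f>20\}$. Consequently
\begin{equation}\label{mid}
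\int D^2d\mu+\mu\{|f|>20\}\lesssim(1+b)G .
\end{equation}

\emph{Step 3: the two tails.} The set $A=\{f>20\}$ has measure at most $1/2$, and $\psi(x)\le20+c(x,A^c)$. So (i) gives $\mu\{\psi\ge20+r\}\le3e^{-r}\mu(A)$ for $r>0$. Since $\{\psi>20\}\subset A$,
\begin{equation}\label{up}
\int_{\{\psi>20\}}e^{(\psi-20)/2}d\mu\le4\mu(A)\lesssim(1+b)G .
\end{equation}
For the lower tail, put $u=(-20-f)_+$ and, for $t\ge0$,
\[
\Theta(t)=\int_0^t\min(s,1/\alpha)\,ds=\int_0^{1/\alpha}(t-s)_+\,ds .
\]
For $s>0$, \eqref{star} and \eqref{bulk} give
\[
\int(u-s)_+d\mu\le2\mu\{\psi<-20-s\}=2\mu\{u>s\}+2\mu\{\psi<-20-s\le f\}.
\]
Integrate over $s\in(0,1/\alpha)$. With $v=\min(u,1/\alpha)$, we get $\int\Theta(u)\,d\mu\le2\int v\,d\mu+2G$. Now $2v\le v^2/4+4\one_{\{u>0\}}$ and $v^2\le2\Theta(u)$. Therefore
\begin{equation}\label{low}
\int\Theta(u)\,d\mu\le8\mu\{f<-20\}+4G\lesssim(1+b)G .
\end{equation}

\emph{Step 4: conclusion.} Let $g(x)$ be the point of $[\psi(x),f(x)]$ nearest to $m$, and put $R=e^{\alpha(g-m)}-1-\alpha(g-m)$. The derivative of $t\mapsto e^{\alpha(t-m)}$ is at least $\alpha e^{-2}$ for $t\ge-20-1/\alpha$. Hence
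\begin{align}
e^{\alpha(\psi-m)}-1-\alpha(f-m)&=R-\big(e^{\alpha(g-m)}-e^{\alpha(\psi-m)}\big)-\alpha(f-g)\notag\\
&\le R-\alpha e^{-2}(f_*-\psi_*).\label{point}
\end{align}
We bound $R$ in three cases.
\begin{itemize}
\item If $|g|\le20$, then $|g-m|=D\le38$, and $R\lesssim\alpha^2D^2$.
\item If $g>20$, then $g=\psi$, and $R\le\frac12\alpha^2(\psi+18)^2e^{\alpha(\psi+18)}\lesssim\alpha^2e^{(\psi-20)/2}$.
\item If $g<-20$, then $g=f$. From $1-e^{-\alpha s}\le\alpha\min(s,1/\alpha)$ we get $R\le\alpha^2\Theta(u+38)$. Since $\Theta$ is convex and $\Theta(2t)\le4\Theta(t)$, this gives $R\lesssim\alpha^2(1+\Theta(u))$.
\end{itemize}
By \eqref{mid}, \eqref{up} and \eqref{low}, $\int R\,d\mu\le\kappa_0\alpha^2(1+b)G$ with $\kappa_0$ universal. If $\kappa_0\alpha(1+b)\le e^{-2}$, integrating \eqref{point} yields
\[
\int e^{\alpha(\psi-m)}d\mu\le1-\alpha m\le e^{-\alpha m},
\]
which is \eqref{goal}.
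\end{proof}

\subsection{Remarks and examples}

Unlike \eqref{dual}, each condition of Theorem~\ref{main} can be transferred directly to a comparable measure.

\begin{cor}\label{pert}
Let $c$ be a cost, let $\mu$ satisfy $\T_c(C)$, and let $U$ be a bounded Borel function. Then the probability measure $\mu'$ proportional to $e^{-U}\mu$ satisfies
\[
\T_c\big(\kappa(1+\osc U)e^{\osc U}C\big).
\]
In particular, for every $\mathcal C^2$, strictly convex, super-linear $\phi$ on $\R^n$, the measure $\mu_{\phi+U}$ satisfies $\T_L(\kappa(1+\osc U)e^{\osc U})$.
\end{cor}

\begin{proof}
Put $\omega=e^{\osc U}$, $\ell=1+\log\omega$ and $a=4C\omega\ell$. The density $d\mu'/d\mu$ takes its values in an interval $[M/\omega,M]$ with $1\le M\le\omega$. We check (i)--(iii) for $\mu'$.

Let $\mu'(A)\le1/2$, so that $\mu(A^c)\ge1/(2\omega)$. The set $A'=\{c(\cdot,A^c)\ge r\}$ is contained in $A$. By \eqref{n1} and the inequality $\min(1,t)\le t^{1/\ell}$,
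\[
\mu'(A')\le\mu'(A)\min\big(1,\omega e^{-r/(4C\omega)}\big)\le\mu'(A)\,\omega^{1/\ell}e^{-r/a}.
\]
Since $\omega^{1/\ell}\le e$, this is (i).

Next, Lemma~\ref{nec} gives $\int c(B,y)\,d\mu'(y)\le CM\log(1/\mu(B))$. Put $q=\log(1/\mu'(B))$, and note that $q\ge\mu'(B^c)\ge M\mu(B^c)/\omega$. If $\mu(B)\ge1/2$, then
\[
M\log(1/\mu(B))\le2M\mu(B^c)\le2\omega q .
\]
If $\mu(B)<1/2$, then $M\le2\omega q$, and
\[
M\log(1/\mu(B))\le M\log M+Mq\le2\omega\ell q .
\]
This proves (ii).

Finally $V_{\mu'}\le MV_\mu$ and $f-Qf\ge0$. So \eqref{n3} with $h=a$ gives (iii) with
\[
b=C\omega\big(12+4\log(1+2\omega\ell)\big)\lesssim C\omega\ell .
\]
Theorem~\ref{main} completes the proof. The last assertion follows because $\mu_\phi$ satisfies $\T_L(1)$ \cite{BL}.
\end{proof}

\begin{rem}
Over all costs, even symmetric ones, the factor in Corollary~\ref{pert} has the optimal order. Let $E=\{0,1,2\}$ and $\mu=(1-2\e,\e,\e)$ with $\e$ small. Set $c(1,2)=c(2,1)=R:=\log(1/\e)/(4\e)$, and $c=0$ elsewhere.

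If $\nu(1)$ and $\nu(2)$ are at most $1-\e$, Hall's condition holds and $W_c(\nu,\mu)=0$. Otherwise
\[
W_c(\nu,\mu)\le2\e R\le(1-\e)\log(1/\e)-\log2\le H(\nu|\mu).
\]
So $\mu$ satisfies $\T_c(1)$. The uniform measure $\mu'$ is a perturbation of $\mu$ with $e^{\osc U}=(1-2\e)/\e$. The choice $\nu=\delta_1$ shows that its constant is at least $R/(3\log3)$, which is of order $(\osc U)e^{\osc U}$.
\end{rem}

\section{Applications}\label{s3}

\subsection{Application to modified logarithmic Sobolev inequalities}

In this subsection $\phi$ is $\mathcal C^2$, strictly convex and super-linear on $\R^n$. The identity $\phi^*(\nabla\phi(x))=x\cdot\nabla\phi(x)-\phi(x)$ gives
\begin{equation}\label{ham}
\mathcal H(x,p)=\sup_z\{p\cdot(x-z)-L(z,x)\},\qquad\mathcal H\big(x,\nabla\phi(x)-\nabla\phi(y)\big)=L(x,y).
\end{equation}
In particular $\mathcal H$ is non-negative and convex in $p$, and $\mathcal H(x,0)=0$.

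\begin{thm}\label{ov}
Let $\mu$ be an absolutely continuous probability measure on $\R^n$ satisfying $\MLS_\phi(K)$.
\begin{enumerate}
\item[(a)] If $K\le1$, then $\mu$ satisfies $\T_L(1)$.
\item[(b)] If $K>1$ and $0<\gamma<1/K$, then $\mu$ satisfies $\T_c\big(\kappa K/(1-\gamma K)\big)$ for $c=\min(L,L^\gamma)$.
\end{enumerate}
\end{thm}

The proof rests on a hypercontractive estimate, obtained by the method of \cite{BGL}. The functions $u_\lambda$ below need not come from a semigroup, but the second identity in \eqref{ham} is all that is required.

\begin{lem}\label{hyper}
Let $\mu$ be absolutely continuous and satisfy $\MLS_\phi(K)$ with $K\ge1$, and put $\beta=1/K$. For a bounded Borel function $f$ and $\lambda>0$, let
\[
u_\lambda(x)=\inf_y\Big\{f(y)+\frac{L(x,y)}\lambda\Big\},\qquad N(\lambda)=\lambda^{-\beta}\log\int e^{\lambda^\beta u_\lambda}d\mu .
\]
Then $N$ is non-increasing on $[1,\infty)$. If $K=1$, it is non-increasing on $(0,\infty)$.
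\end{lem}

\begin{proof}
By convexity, $L(x,y)\ge|\nabla\phi(y)|+\phi(x)-\max_{|z-x|\le1}\phi(z)$. Super-linearity gives $|\nabla\phi(y)|\to\infty$ as $|y|\to\infty$. So, locally uniformly in $(\lambda,x)$, the infimum defining $u_\lambda(x)$ may be restricted to a compact set of points $y$. In particular $(\lambda,x)\mapsto u_\lambda(x)$ is locally Lipschitz.

Adding a constant, we assume $f\ge0$. For fixed $(\lambda,x)$ and large $k$, replacing $f$ by $f\one_{\{|y|\le k\}}$ does not change $u_\lambda(x)$. By dominated convergence, we may thus assume that $f$ has compact support. Replacing $f$ by its lower semicontinuous envelope leaves $u_\lambda$ unchanged, so we may also assume that the infimum is attained. Since $0\le u_\lambda\le f$, the function $g=\lambda^\beta u_\lambda$ is Lipschitz with compact support. Inequality \eqref{mls} extends to such functions by mollification, because $\mathcal H$ is continuous and $\mu$ is absolutely continuous.

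Let $(\lambda,x)$ be a point of differentiability of $u$, and let $y$ be a minimizer there. The function $f(y)+L(x,y)/\lambda$ of $(\lambda,x)$ touches $u$ from above at this point, so
\[
\nabla u_\lambda(x)=\frac{\nabla\phi(x)-\nabla\phi(y)}\lambda,\qquad\partial_\lambda u_\lambda(x)=-\frac{L(x,y)}{\lambda^2}.
\]
In the ranges considered, $\lambda^{\beta-1}\le1$. By convexity of $\mathcal H(x,\cdot)$ and \eqref{ham},
\[
\mathcal H(x,\nabla g(x))\le\lambda^{\beta-1}L(x,y)=-\lambda^{\beta+1}\partial_\lambda u_\lambda(x).
\]
By the theorems of Rademacher and Fubini, this holds $\mu$-almost everywhere for almost every $\lambda$. The function $N$ is locally Lipschitz, and for almost every $\lambda$,
\[
\lambda^{\beta+1}N'(\lambda)\int e^gd\mu=\beta\,\Ent_\mu(e^g)+\int\lambda^{\beta+1}\partial_\lambda u_\lambda\,e^gd\mu\le\beta\,\Ent_\mu(e^g)-\int\mathcal H(x,\nabla g)e^gd\mu\le0 .\qedhere
\]
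\end{proof}

\begin{proof}[Proof of Theorem~\ref{ov}]
(a) Since $\mathcal H\ge0$, we may take $K=1$. For $\lambda<1$, Lemma~\ref{hyper} gives $N(1)\le N(\lambda)\le\lambda^{-1}\log\int e^{\lambda f}d\mu$. Letting $\lambda\to0$ yields \eqref{dual} for the cost $L$, with $C=1$.

(b) Put $\beta=1/K$ and $a=3/(1-\gamma K)$. Since $u_1\le f$, Lemma~\ref{hyper} gives
\begin{equation}\label{hc}
\int e^{\lambda^\beta u_\lambda}d\mu\le\Big(\int e^fd\mu\Big)^{\lambda^\beta},\qquad\lambda\ge1 .
\end{equation}
We deduce (i)--(iii) for $c=\min(L,L^\gamma)$ from three choices of $f$.

\emph{Condition (i).} It is trivial for $r\le1$. Let $r>1$, $s=\mu(A)\le1/2$ and $A'=\{c(\cdot,A^c)\ge r\}$. Take $f=\one_A$ and $\lambda=r^{1/\beta}$. If $x\in A'$ and $y\notin A$, then $L(x,y)\ge r^{1/\gamma}\ge\lambda$. Hence $u_\lambda\ge\one_{A'}$. By \eqref{hc} and convexity in $s\in[0,1/2]$,
\[
(e^r-1)\mu(A')\le(1+(e-1)s)^r-1\le2s\Big(\Big(\frac{1+e}2\Big)^r-1\Big).
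\]
Thus $\mu(A')\le2s\big(\frac{1+e}{2e}\big)^r\le2se^{-r/3}$.

\emph{Condition (ii).} Put $\rho(y)=\inf_{x\in B}L(x,y)$ and $q=\log(1/\mu(B))$. For $f=-\min(\rho/\lambda,k)$ we have $u_\lambda\ge0$ on $B$. Letting $k\to\infty$ in \eqref{hc} gives $\int e^{-\rho/\lambda}d\mu\ge\exp(-q\lambda^{-\beta})$. Since $\min(t,1)\le2(1-e^{-t})$ for $t\ge0$,
\[
\int\min(\rho/\lambda,1)\,d\mu\le2q\lambda^{-\beta},\qquad\lambda\ge1 .
\]
Therefore
\[
\int c(B,y)\,d\mu(y)=\int\min(\rho,1)\,d\mu+\int_1^\infty\gamma\lambda^{\gamma-1}\mu\{\rho>\lambda\}\,d\lambda\le2q+\frac{2q\gamma}{\beta-\gamma}=\frac{2q}{1-\gamma K}\le aq .
\]

\emph{Condition (iii).} Let $0\le f\le a$ and $\psi(x)=\inf_y\{f(y)+L(x,y)\}$. Since $c\le L$, we have $Qf\le\psi\le f$. Put $v=\psi/a$, which takes values in $[0,1]$, and let $\Lambda(t)=\log\int e^{tv}d\mu$ and $p=a^\beta$. Inequality \eqref{hc} for the function $f/a$, with $\lambda=a$, gives
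\[
\frac{\Lambda(p)}p\le\log\int e^{f/a}d\mu\le\Lambda(1)+\frac ea\int(f-\psi)\,d\mu .
\]
On $[0,1]$ we have $\Lambda''\ge\Var_\mu(v)/e$. So for $t\ge1$,
\[
t^2\Big(\frac{\Lambda(t)}t\Big)'=\int_0^ts\Lambda''(s)\,ds\ge\frac{\Var_\mu(v)}{2e}.
\]
Since $1-1/p\ge1-3^{-\beta}\ge2\beta/3$, it follows that $\Lambda(p)/p-\Lambda(1)\ge\beta\Var_\mu(v)/(3e)$. Hence
\[
V_\mu(Qf,f)\le\Var_\mu(\psi)\le3e^2Ka\int(f-Qf)\,d\mu .
\]
Theorem~\ref{main} with $b=3e^2Ka$ proves (b).
\end{proof}

The range of exponents in (b) is exact.

\begin{prop}\label{sharp}
Let $K>1$ and $1/K\le\gamma\le1$. For every $C>0$ there are a smooth, strictly convex, super-linear function $\phi$ on $\R$ and an absolutely continuous probability measure $\mu$ that satisfies $\MLS_\phi(K)$ but not $\T_{\min(L,L^\gamma)}(C)$.
\end{prop}

\begin{proof}
The cost increases with $\gamma$, so we take $\gamma=1/K$. Let $s\in(0,1)$ be small enough that $\beta:=\gamma(1+s)^2<1$. Put
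\[
K'=\frac K{1+s},\qquad\ell=4\log\frac2s,\qquad\e=\frac s{6K\ell}.
\]
Then $K'\beta=1+s$ and $K'>1$. For $\delta>0$, let $\mu$ be the probability measure on $[0,1]$ with density proportional to $(x+\delta)^{\beta-1}$. Its distribution function $F$ is concave on $[0,1]$, and
\begin{equation}\label{cdf}
\frac{F(x)}{F'(x)}=\frac{x+\delta-\delta^\beta(x+\delta)^{1-\beta}}\beta\le\frac x\beta,\qquad\frac{1-F(x)}{F'(x)}\le1-x .
\end{equation}
Let $\phi(x)=-\e\log(x+\delta)$ on $[0,1]$. Extend it to $\R$ so that $\phi''$ is smooth, positive, and constant near $\pm\infty$. For $x,z\in[0,1]$,
\begin{equation}\label{Lr}
L(z,x)=\e(r-1-\log r),\qquad r=\frac{z+\delta}{x+\delta}.
\end{equation}

\emph{The measure $\mu$ satisfies $\MLS_\phi(K)$.} Let $g$ be smooth. Adding a constant, we assume $\int e^gd\mu=1$. For $x\in(0,1]$, put
\[
S(x)=\int_0^xe^gd\mu,\qquad w=\frac SF-1,\qquad z=x+\frac{S-F}{K'F'},\qquad\chi=\int(e^g-1)^2d\mu .
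\]
We have $w\ge-1$ and $S\le1$. By \eqref{cdf}, $|z-x|\le|w|x/(1+s)$ and $z-x\le1-x$. So $sx/(1+s)\le z\le1$, and the ratio $r$ in \eqref{Lr} satisfies $r\ge s/2$ and $|r-1|\le|w|$. For $r\ge s/2$, considering separately $r\ge1/2$ and $r<1/2$ gives
\[
r-1-\log r\le\ell\min\big((r-1)^2,|r-1|\big).
\]
Hardy's inequality in the variable $F(x)$ gives $\int w^2d\mu\le4\chi$. Therefore
\[
\int L(z,x)\,e^gd\mu\le\e\ell\int\big(w^2+|e^g-1|\,|w|\big)d\mu\le6\e\ell\chi=\frac{s\chi}K .
\]
Since $F-S$ vanishes at $0$ and $1$, an integration by parts gives
\[
\int g'(x)(x-z)\,e^gd\mu=\frac1{K'}\int_0^1(e^g)'(F-S)\,dx=\frac\chi{K'} .
\]
By the first identity in \eqref{ham},
\[
K\int\mathcal H(x,g')\,e^gd\mu\ge(1+s)\chi-s\chi=\chi\ge\Ent_\mu(e^g).
\]

\emph{The transportation constants are unbounded.} Suppose that all these measures satisfy $\T_c(C)$ for $c=\min(L,L^\gamma)$. Apply condition (ii), which holds with $a=C$ by Lemma~\ref{nec}, to $B=[1/2,1]$, and let $\delta\to0$. The density of $\mu$ tends to $\beta y^{\beta-1}$, and $\mu(B)\to1-2^{-\beta}\ge1-2^{-\gamma}$.

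Put $\eta=\e/8$. Since $r-1-\log r\ge r/4$ for $r\ge4$, the limit of $c(B,y)$ is at least $(\eta/y)^\gamma$ for $0<y\le\eta$. By Fatou's lemma,
\[
C\log\frac1{1-2^{-\gamma}}\ge\int_0^\eta\Big(\frac\eta y\Big)^\gamma\beta y^{\beta-1}dy=\frac{\beta\eta^\beta}{\beta-\gamma}\ge\frac{\eta^\beta}{3s}.
\]
As $s\to0$, $\eta$ is of order $s/\log(1/s)$ and $\beta\to\gamma<1$. The right-hand side tends to infinity, a contradiction.
\end{proof}

\subsection{Application to Talagrand's inequality}

Let $(E,d)$ be a complete separable metric space, and take $c=d^2$. Put
\[
|\nabla f|(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{d(x,y)},
\]
with the value $0$ at isolated points. We compare three constants in $[0,\infty]$:
\begin{itemize}
\item $C_T$, the infimum of the $C$ for which $\mu$ satisfies $\T_2(C)$;
\item $C_P$, the infimum of the $C$ such that $\Var_\mu(f)\le C\int|\nabla f|^2d\mu$ for all bounded Lipschitz $f$;
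\item $C_G$, the infimum of the $a$ for which \eqref{depth} holds.
\end{itemize}

\begin{thm}\label{t2}
For every probability measure $\mu$ on $E$,
\[
\max(2C_P,\,C_G/8)\le C_T\le\kappa\,(C_P+C_G).
\]
\end{thm}

\begin{proof}
Assume $\T_2(C)$. If $\mu(A)\le1/2$, \eqref{n1} gives $\mu\{d(\cdot,A^c)^2\ge r\}\le\mu(A)e^{-r/(4C)}$, and \eqref{depth} follows with $a=8C$. The bound on $C_P$ is the usual linearization \cite{OV,GRS3}. Indeed, for bounded Lipschitz $f$, we have $Q(tf)\ge tf-t^2(|\nabla f|^2/4+o(1))$ as $t\downarrow0$, where the term $o(1)$ is uniformly bounded. Expanding \eqref{dual} to second order gives $C_P\le C/2$.

Conversely, assume \eqref{depth} and $C_P<\infty$. Markov's inequality gives (i).

For (ii), suppose first that $\mu(B)\ge1/2$. Jensen's inequality on $A=B^c$ gives
\begin{equation}\label{big}
\int d(y,B)^2d\mu(y)\le a\,\mu(B^c)\log2\le a\log\frac1{\mu(B)}.
\end{equation}
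Now let $\mu(B)<1/2$, and let $\rho$ be a median of $d(\cdot,B)$. If $\rho>0$, the set $A=\{d(\cdot,B)<\rho\}$ has measure at most $1/2$, and $d(\cdot,A^c)\ge\rho$ on $B$. So in all cases \eqref{depth} gives $\rho^2\le a\log(1/\mu(B))$. The set $B'=\{d(\cdot,B)\le\rho\}$ has measure at least $1/2$, and $d(y,B)\le\rho+d(y,B')$. By \eqref{big} applied to $B'$,
\[
\int d(y,B)^2d\mu(y)\le2\rho^2+a\log2\le3a\log\frac1{\mu(B)}.
\]

For (iii), let $f$ be any bounded Borel function. Put $\psi=Qf$ and $u(x)=\inf_y\{f(y)+2d(x,y)^2\}$. Both functions are bounded and Lipschitz, and $\psi\le u\le f$. If $(y_k)$ is a minimizing sequence for $u(x)$, the inequality $\psi(x)\le f(y_k)+d(x,y_k)^2$ shows that $\limsup d(x,y_k)^2\le u(x)-\psi(x)$. Using the same sequence at a point $x'$, we get
\[
u(x')\le u(x)+4d(x,x')\sqrt{u(x)-\psi(x)}+2d(x,x')^2 .
\]
Exchanging $x$ and $x'$, and using the continuity of $u-\psi$, we obtain $|\nabla u|^2\le16(u-\psi)$. Hence
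\[
V_\mu(\psi,f)\le\Var_\mu(u)\le16\,C_P\int(f-\psi)\,d\mu .
\]
Thus (i)--(iii) hold with $3a$ in place of $a$ and any $b>16C_P$, and Theorem~\ref{main} applies.
\end{proof}

Inequality \eqref{depth} is linear in $\mu$, apart from the restriction on $\mu(A)$. This makes it well suited to mixtures.

\begin{cor}\label{mix}
Let $(\mu_t)$ be a measurable family of probability measures on $E$, each satisfying $\T_2(C)$. Assume that, for some $\e\in(0,1]$,
\[
|\mu_s(A)-\mu_t(A)|\le1-\e\qquad\text{for all $s,t$ and all Borel $A$.}
\]
Then every mixture $\mu=\int\mu_t\,d\pi(t)$ satisfies $\T_2(\kappa C/\e)$.
\end{cor}

\begin{proof}
Let $f$ be bounded and Lipschitz, and put $m_t=\int f\,d\mu_t$. The measure $\min(\mu_s,\mu_t)$ has mass at least $\e$. Integrating $(m_s-m_t)^2\le2(f-m_s)^2+2(f-m_t)^2$ against it gives
\[
\e(m_s-m_t)^2\le2\Var_{\mu_s}(f)+2\Var_{\mu_t}(f).
\]
Hence $\Var_\mu(f)\le(1+2/\e)\int\Var_{\mu_t}(f)\,d\pi(t)$. By Theorem~\ref{t2} applied to each $\mu_t$, the measure $\mu$ has $C_P\le3C/(2\e)$.

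Let $\mu(A)\le1/2$, and choose $s$ with $\mu_s(A)\le1/2$. Put $h=d(\cdot,A^c)$, $\rho=\sqrt{4C\log(1/\e)}$ and $A_1=\{h>\rho\}\subset A$. By \eqref{n1}, $\mu_s(A_1)\le\e/2$, so $\mu_t(A_1^c)\ge\e/2$ for every $t$. Since $d(\cdot,A_1^c)\ge(h-\rho)_+$, we may apply \eqref{n1} to $A_1$ and each $\mu_t$, and integrate in $t$. This gives
\[
\mu\{(h-\rho)_+^2\ge r\}\le\mu(A)\,e^{-\e r/(4C)},\qquad r>0 .
\]
Take $a=40C/\e$. Since $h^2\le2\rho^2+2(h-\rho)_+^2$ and $\rho^2\le4C/\e$,
\[
\int_Ae^{h^2/a}d\mu\le\frac{e^{1/5}}{1-1/5}\,\mu(A)\le2\mu(A).
\]
So $C_G\le40C/\e$, and Theorem~\ref{t2} completes the proof.
\end{proof}

\begin{rem}
For the logarithmic Sobolev inequality, stability under mixtures is known when the $\chi^2$ divergences between the components are uniformly bounded \cite{CCN}. Overlap alone does not suffice, as an example from \cite{CM} shows. Mix the standard Gaussian measure on $\R$, with weight $p$, and the uniform measure on $[-1,1]$, with weight $1-p$. A fixed test function supported in $[2,3]$ shows that the logarithmic Sobolev constant is at least of order $\log(1/p)$. By Corollary~\ref{mix}, the constant in Talagrand's inequality is bounded uniformly in $p$.
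\end{rem}

\end{document}
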